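\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tu}[1]{\mathbf{u}^{[#1]}}
\newcommand{\vu}{\vec{\mathbf{u}}}
\newcommand{\tT}{\mathbf{T}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{A Short Proof of One-dimensional Tensor Network Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Lu, and Zhang showed that the hidden order of the indices of a tensor ring or tensor train is almost surely recovered by comparing singular values of small down-sampled matricizations. We give a shorter proof under the same assumptions. One trace, written as an inner product in three ways, supplies the upper and the lower rank bounds for both formats, and no entry of a test tensor has to be computed. The argument also covers rings whose cores are all equal.
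\end{abstract}

\maketitle

\section{Introduction}

A tensor of high order has too many entries to store, so it is often represented by a network of small tensors, called cores. The simplest networks are the path, which gives the tensor train (TT) format \cite{oseledets}, and the loop, which gives the tensor ring (TR) format \cite{zhao}. Physicists call both matrix product states \cite{cirac}.

How well a network compresses a tensor depends on where the indices sit in the graph. Methods for choosing their positions include bottom-up clustering for trees \cite{ballani} and local sampling of permutations \cite{li}. More recently, \cite{truong} finds a TT ordering of least storage by dynamic programming over subsets, and \cite{cohen} learns a tree from copies of a quantum state. Our subject is the main theorem of Chen, Lu, and Zhang \cite[Theorems 4.2 and 4.8]{clz}. It states that, for almost all cores, a singular value test correctly orders any four indices of a ring, or any three indices of a train. Consequently, $O(d\log d)$ tests recover the graph of a $d$-th order tensor.

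The proof in \cite{clz} rests on four lemmas, an upper and a lower rank bound for each format. The upper bounds factor a matricization of the whole tensor. The lower bounds build cores of zeros and ones, adapted to the tested indices and to the sampled values of the others, and evaluate the resulting tensor entry by entry. The only other proof we know is to specialize the quantum max-flow/min-cut results of Cui, Freedman, Sattath, Stong, and Minton \cite[Section 3]{cui}. They route indices along edge-disjoint paths, which on a loop produces essentially the same cores.

In this work, we replace the four lemmas by one, whose proof is to bracket the sum defining $\tr(ABCD)$ in three ways. The first two bracketings give the upper bounds. The third gives the lower bound whenever each factor ranges over a spanning set of matrices. Since multiplication by an invertible matrix preserves spanning, any basis of invertible matrices, placed at every node, serves for all tests at once. The adapted cores and their evaluation are thus no longer needed, and the train is the case $D=1$ of the same lemma.

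The gain is one of economy, and the tools are standard. We keep from \cite{clz,cui} the idea of bounding a rank by a cut and the passage from one point to almost every point. Padding cores with zeros is used in \cite[Proposition 3.11]{cui}. Cores whose slices span are the injective cores of the matrix product state literature \cite{cirac,gao}. Our lemma is an elementary form of the known matricization ranks of the iterated matrix multiplication tensor, for which see \cite[Remark I.6]{glw}.

Section~\ref{sec:problem} fixes notation, and Section~\ref{sec:alg} recalls the algorithms of \cite{clz}. The proof is in Section~\ref{sec:theory}, with the TT case completed in Appendix~\ref{sec:deferred}. Section~\ref{sec:conclude} closes with a short discussion.

\section{Problem Statement}\label{sec:problem}

Throughout, $\sigma_k(M)$ is the $k$-th largest singular value of a matrix $M$, taken to be $0$ if $M$ has fewer than $k$ rows or columns. Thus $\sigma_k(M)>0$ exactly when $\rk M\geq k$.

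\subsection{One-dimensional tensor networks}
Fix physical dimensions $n_1,\dots,n_d$, bond dimensions $r_1,\dots,r_d$ with $r_{d+1}=r_1$, and a permutation $\tau\in S_d$. The \emph{core} $\tu{i}$ is a list of $n_i$ real matrices $\tu{i}(1),\dots,\tu{i}(n_i)$, called its \emph{slices}. They have size $r_j\times r_{j+1}$ when $i=\tau(j)$. The tuples $\vu=(\tu{1},\dots,\tu{d})$ form a Euclidean space $\calU$, which we equip with Lebesgue measure. Each $\vu\in\calU$ defines a tensor in TR format,
\begin{equation}\label{eq:TR}
\tT(x_1,\dots,x_d)=\tr\Bigl(\tu{\tau(1)}(x_{\tau(1)})\,\tu{\tau(2)}(x_{\tau(2)})\cdots\tu{\tau(d)}(x_{\tau(d)})\Bigr).
\end{equation}
The TT format is the case $r_1=1$.

\subsection{Recovery of the underlying graph}
The underlying graph is the loop (TR, $d\geq4$) or the path (TT, $d\geq3$) through $\tau(1),\dots,\tau(d)$. A list of distinct indices is \emph{of the correct order} if its entries are met in that order on one trip around the loop, or along the path, in either direction. The task is to list all $d$ indices in the correct order by querying entries of $\tT$. This determines $\tau$ up to rotation and reflection for a ring, and up to reflection for a train.

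\section{The Algorithms}\label{sec:alg}

All four algorithms in this section are due to \cite{clz}. To \emph{down-sample} $\tT$ to a few indices, fix an arbitrary value $x_i=y_i$ for every other index $i$. We call the slices $\tu{i}(y_i)$ \emph{frozen}.

\subsection{Recovery of the loop for tensor ring format}
After down-sampling to $i_1,i_2,i_3,i_4$, let $M_{(i_1,i_2),(i_3,i_4)}$ be the matrix of the remaining entries, with rows indexed by $(x_{i_1},x_{i_2})$ and columns by $(x_{i_3},x_{i_4})$. The other matricizations are named in the same way.

\begin{algo}[Order four indices]\label{alg:four}
Given $i_1,i_2,i_3,i_4$ and a positive integer $R$, down-sample and form
\[
M_{(i_1,i_2),(i_3,i_4)},\qquad M_{(i_1,i_3),(i_2,i_4)},\qquad M_{(i_1,i_4),(i_2,i_3)}.
\]
If one of them, $M_{(p,q),(p',q')}$, has strictly larger $\sigma_{R^4}$ than the other two, return the alternating order $(p,p',q,q')$.
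\end{algo}

Renaming the four indices only transposes or rearranges these matrices, so it does not change the cyclic order returned, up to reflection.

\begin{algo}[Recover the loop]\label{alg:ring}
Order $1,2,3,4$ by Algorithm~\ref{alg:four}. For $t=4,\dots,d-1$, insert the index $t+1$ into the current list as follows, reading positions modulo $t$. Start with the interval of positions $[\ell,h]=[1,t+1]$. While $g=h-\ell\geq2$, take as pivots the entries at positions $\ell$, $\ell+\lfloor g/3\rfloor$, $\ell+\lfloor 2g/3\rfloor$ (at $\ell,\ell+1,\ell+2$ if $g=2$). They cut $[\ell,h]$ into pieces. Run Algorithm~\ref{alg:four} on the pivots and the new index, and replace $[\ell,h]$ by the piece in which the answer places the new index. When $g=1$, insert it after position $\ell$.
\end{algo}

\subsection{Recovery of the path for tensor train format}
On a path it is enough to compare three indices.

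\begin{algo}[Order three indices]\label{alg:three}
Given $i_1,i_2,i_3$ and $R$, down-sample and form $M_{i_1,(i_2,i_3)}$, $M_{i_2,(i_3,i_1)}$, and $M_{i_3,(i_1,i_2)}$. If one of them has strictly larger $\sigma_{R^2}$ than the other two, return an order with its row index in the middle.
\end{algo}

\begin{algo}[Recover the path]\label{alg:train}
Order $1,2,3$ by Algorithm~\ref{alg:three}. For $t=3,\dots,d-1$, insert $t+1$ as above, now using Algorithm~\ref{alg:three}. Start with $[\ell,h]=[0,t+1]$, where positions $0$ and $t+1$ lie beyond the two ends of the path. The pivots are at positions $\ell+\lfloor g/3\rfloor$ and $\ell+\lfloor 2g/3\rfloor$ (at $\max\{\ell,1\}$ and the next position if $g=2$).
\end{algo}

\section{Analysis of the Algorithms}\label{sec:theory}

Section~\ref{sec:noiseless} proves almost sure recovery under exactly the assumptions of \cite{clz}. Section~\ref{sec:robust} records a quantitative by-product, which the proof does not use.

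\subsection{Recovery in the noiseless case}\label{sec:noiseless}
Here all entries of $\tT$ are observed exactly.

\begin{assumption}\label{asp:TR}
For all $i$ and $j$, we have $n_i\geq R^2$ and $R\leq r_j<R^2$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 4.2]{clz}}]\label{thm:TR}
Consider the TR format with any $\tau\in S_d$, under Assumption~\ref{asp:TR}. For every $\vu$ outside a measure-zero subset of $\calU$, Algorithm~\ref{alg:four} returns a correct order for all choices of the four indices and of the values $y_i$.
\end{theorem}

\begin{corollary}\label{cor:TR}
For the same $\vu$, Algorithm~\ref{alg:ring} recovers the loop with $O(d\log d)$ calls to Algorithm~\ref{alg:four}.
\end{corollary}

We use two textbook facts.
\begin{itemize}
\item[(F1)] For finite families of vectors $v_\alpha,w_\beta\in\bR^N$, the matrix $(\langle v_\alpha,w_\beta\rangle)_{\alpha,\beta}$ has rank at most $N$, with equality exactly when both families span $\bR^N$. Indeed, it is $VW^\top$, where $V$ and $W$ have these vectors as rows.
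\item[(F2)] If a matrix with polynomial entries has rank at least $k$ at one point, it has rank at least $k$ almost everywhere. Indeed, some $k\times k$ minor is a nonzero polynomial, and the zeros of such a polynomial have measure zero.
\end{itemize}

\begin{lemma}\label{lem:rank}
Let $A_a,B_b,C_c,D_e$ be finite families of matrices of sizes $\rho_1\times\rho_2$, $\rho_2\times\rho_3$, $\rho_3\times\rho_4$, $\rho_4\times\rho_1$. The matricizations of $F(a,b,c,e)=\tr(A_aB_bC_cD_e)$ satisfy
\[
\rk F_{ab,ce}\leq\rho_1\rho_3,\qquad
\rk F_{ae,bc}\leq\rho_2\rho_4,\qquad
\rk F_{ac,be}\leq\rho_1\rho_2\rho_3\rho_4.
\]
The last bound is attained exactly when each of the four families spans the space of matrices of its size.
\end{lemma}

\begin{proof}
Apply (F1) to the three inner products
\begin{equation}\label{eq:three}
\tr(ABCD)=\sum_{k,p}(AB)_{kp}(CD)_{pk}
=\sum_{l,q}(DA)_{ql}(BC)_{lq}
=\sum_{k,l,p,q}(A_{kl}C_{pq})(B_{lp}D_{qk}).
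\end{equation}
The third pairs $A\otimes C$ with $B\otimes D$, up to a fixed reordering of coordinates. The vectors $A_a\otimes C_c$ span $\spn\{A_a\}\otimes\spn\{C_c\}$, and likewise for $B_b\otimes D_e$, which gives the case of equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TR}]
There are finitely many choices of indices and values $y_i$, so we may fix one. Name the indices $i_1,i_2,i_3,i_4$ in the order in which they occur in \eqref{eq:TR}, and cut the loop just before each of them. The down-sampled tensor is then $\tr(A_aB_bC_cD_e)$ with
\begin{equation}\label{eq:arcs}
A_a=\tu{i_1}(a)W_1,\quad B_b=\tu{i_2}(b)W_2,\quad C_c=\tu{i_3}(c)W_3,\quad D_e=\tu{i_4}(e)W_4,
\end{equation}
where $W_s$ is the product of the frozen slices on the $s$-th arc (the identity if there are none). All bond dimensions are below $R^2$, so by Lemma~\ref{lem:rank} both $M_{(i_1,i_2),(i_3,i_4)}$ and $M_{(i_1,i_4),(i_2,i_3)}$ have $\sigma_{R^4}=0$. The algorithm therefore returns the correct order whenever $\rk M_{(i_1,i_3),(i_2,i_4)}\geq R^4$. By (F2), it suffices that this hold for one $\vu$.

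Padding $R\times R$ slices with zero rows and columns does not change $\tT$, so we may look for $\vu$ with all $r_j=R$. The invertible matrices are dense in $\bR^{R\times R}$, so they contain a basis of it. Since $n_i\geq R^2$, we can let the slices of every core run through this basis, with repetitions if needed. Then each $W_s$ is invertible, so the four families \eqref{eq:arcs} span $\bR^{R\times R}$, and Lemma~\ref{lem:rank} gives rank $R^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TR}]
Every call is answered correctly. Suppose that the current list is of the correct order and that the new index lies on the arc $[\ell,h]$, which at first is the whole loop. The pivots cut the loop into three arcs, and the answer tells which one contains the new index. Distinct pieces of $[\ell,h]$ lie in distinct arcs, so the right piece is kept. Its length is at most $\lceil g/3\rceil$. Hence each index is inserted correctly after $O(\log d)$ calls.
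\end{proof}

\begin{remark}\label{rem:shared}
Suppose that all $n_i=n$ and all $r_j=r$. The point used in the proof can then be chosen with the same core at every node. Applying (F2) on the subspace of such points shows that Theorem~\ref{thm:TR} and Corollary~\ref{cor:TR} hold for almost every common core in $\bR^{r\times n\times r}$. This subspace has measure zero in $\calU$, so the statement in \cite{clz} does not cover it.
\end{remark}

The results for the TT format follow from the same lemma; see Appendix~\ref{sec:deferred}.

\begin{assumption}\label{asp:TT}
We have $n_{\tau(1)},n_{\tau(d)}\geq R$, all other $n_i\geq R^2$, and $R\leq r_j<R^2$ for $2\leq j\leq d$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 4.8]{clz}}]\label{thm:TT}
Consider the TT format with any $\tau\in S_d$, under Assumption~\ref{asp:TT}. For every $\vu$ outside a measure-zero subset of $\calU$, Algorithm~\ref{alg:three} returns a correct order for all choices of the three indices and of the values $y_i$.
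\end{theorem}

\begin{corollary}\label{cor:TT}
For the same $\vu$, Algorithm~\ref{alg:train} recovers the path with $O(d\log d)$ calls to Algorithm~\ref{alg:three}.
\end{corollary}

\subsection{Robustness against observation error}\label{sec:robust}
The noise guarantee for rings in \cite[Section 4.2]{clz} assumes a lower bound on $\sigma_{R^4}(M_{(i_1,i_3),(i_2,i_4)})$ and then applies Weyl's inequality and a Gaussian norm bound. We have nothing to add to that short deduction. However, \eqref{eq:three} makes the assumed bound explicit when the bond dimensions are equal and the physical dimensions are large enough. Let $U_i$ be the matrix whose rows are the slices of $\tu{i}$, each flattened row by row.

\begin{proposition}\label{prop:sigma}
Consider the TR format with all $r_j=r\geq R$ and all $n_i\geq r^2$. If $(i_1,i_2,i_3,i_4)$ is of the correct order, then
\[
\sigma_{R^4}\bigl(M_{(i_1,i_3),(i_2,i_4)}\bigr)\geq
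\prod_{s=1}^4\sigma_{r^2}(U_{i_s})
\prod_{i\notin\{i_1,i_2,i_3,i_4\}}\sigma_r\bigl(\tu{i}(y_i)\bigr).
\]
\end{proposition}

\begin{proof}
Both sides are unchanged by rotating or reflecting the four indices, so we may use \eqref{eq:arcs}. The flattened matrices of its $s$-th family are the rows of $V_s=U_{i_s}(I_r\otimes W_s)$. The third sum in \eqref{eq:three} says that
\[
M_{(i_1,i_3),(i_2,i_4)}=(V_1\otimes V_3)\,\Pi\,(V_2\otimes V_4)^\top
\]
for a permutation matrix $\Pi$ of size $r^4$. Singular values multiply under Kronecker products, and $\sigma_N(PQ^\top)\geq\sigma_N(P)\sigma_N(Q)$ whenever $P$ and $Q$ have $N$ columns. The matrix above therefore has
\[
\sigma_{R^4}\geq\sigma_{r^4}\geq\prod_{s=1}^4\sigma_{r^2}(V_s)\geq\prod_{s=1}^4\sigma_{r^2}(U_{i_s})\,\sigma_r(W_s).
\]
Applying the same product inequality to the factors of each $W_s$ finishes the proof.
\end{proof}

\section{Conclusion and Discussions}\label{sec:conclude}

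Almost sure recovery of both the loop and the path comes down to the identity \eqref{eq:three}. The proof asks only that slices span and be invertible, which is why one choice of cores serves for every test and why rings with a common core are covered as well.

We have not weakened the dimension assumptions of \cite{clz}. In addition, Proposition~\ref{prop:sigma} needs $n_i\geq r^2$. When $R^2\leq n_i<r^2$, our argument shows that the relevant singular value is almost surely positive but does not estimate it.

\begin{thebibliography}{99}

\bibitem{ballani} J. Ballani and L. Grasedyck, \emph{Tree adaptive approximation in the hierarchical tensor format}, SIAM J. Sci. Comput. \textbf{36} (2014).

\bibitem{clz} Z. Chen, J. Lu, and A. R. Zhang, \emph{One-dimensional tensor network recovery}, arXiv:2207.10665 (2022). Numbering follows the version of April 2024.

\bibitem{cirac} J. I. Cirac, D. P\'erez-Garc\'ia, N. Schuch, and F. Verstraete, \emph{Matrix product states and projected entangled pair states: concepts, symmetries, and theorems}, arXiv:2011.12127 (2020).

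\bibitem{cohen} O. I. Cohen, \emph{Learning the topology of tree tensor networks with optimal copy complexity}, arXiv:2611.38807 (2026).

\bibitem{cui} S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton, \emph{Quantum max-flow/min-cut}, arXiv:1508.04644 (2015).

\bibitem{gao} B. Gao, R. Peng, and Y. Yuan, \emph{Quotient geometry of tensor ring decomposition}, arXiv:2601.21874 (2026).

\bibitem{glw} F. Gesmundo, J. M. Landsberg, and M. Walter, \emph{Matrix product states and the quantum max-flow/min-cut conjectures}, arXiv:1801.09106 (2018).

\bibitem{li} C. Li, J. Zeng, Z. Tao, and Q. Zhao, \emph{Permutation search of tensor network structures via local sampling}, International Conference on Machine Learning, 2022.

\bibitem{oseledets} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. \textbf{33} (2011), 2295--2317.

\bibitem{truong} D. P. Truong, E. Skau, and R. Chinomona, \emph{Globally optimal mode ordering for tensor trains via subset dynamic programming}, arXiv:2612.41468 (2026).

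\bibitem{zhao} Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, \emph{Tensor ring decomposition}, arXiv:1606.05535 (2016).

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Theorem~\ref{thm:TT}]
Fix the values $y_i$ and the three indices, named $i_1,i_2,i_3$ in their order in \eqref{eq:TR}. The down-sampled tensor is $A_aB_bC_c$ with
\[
A_a=W_0\tu{i_1}(a)W_1,\qquad B_b=\tu{i_2}(b)W_2,\qquad C_c=\tu{i_3}(c)W_3,
\]
where the $W_s$ are possibly empty products of frozen slices. Apply Lemma~\ref{lem:rank} with $\rho_1=\rho_4=1$ and the one-member family $D=1$. Since $\rho_2,\rho_3<R^2$, both $M_{i_1,(i_2,i_3)}$ and $M_{i_3,(i_1,i_2)}$ have $\sigma_{R^2}=0$. By (F2), it remains to find one $\vu$ with $\rk M_{i_2,(i_3,i_1)}\geq R^2$, and by padding we may take $r_2=\dots=r_d=R$.

Choose the interior cores as for the ring, and let the slices of each end core run through a basis of $\bR^R$. Then $W_1$ and $W_2$ are invertible, and the $B_b$ span $\bR^{R\times R}$. The rows $A_a$ span $\bR^{1\times R}$: either $i_1$ is the first node and $W_0=1$, or $W_0$ is a nonzero row and the slices $\tu{i_1}(a)$ span $\bR^{R\times R}$. In the same way, the columns $C_c$ span $\bR^{R\times1}$. Lemma~\ref{lem:rank} gives rank $R^2$.
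\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TT}]
Two pivots cut the path into three parts, and the middle index returned by Algorithm~\ref{alg:three} tells which part contains the new index. The rest is the proof of Corollary~\ref{cor:TR}.
\end{proof}

\end{document}
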